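\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\Tp}{\mathrm{Tp}}
\newcommand{\val}[1]{\|#1\|}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Set-Theoretic Conditional Logic\\ without the Axiom of Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern's set-theoretic axioms for conditional logic describe a binary
operator on the subsets of a set $W$ of worlds. We ask how much choice is
needed for them to be satisfiable on every $W$. For sets of these axioms that
include reflexivity and the finite conjunction law, there are exactly four
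answers over ZF (assumed consistent). The full list needs exactly the axiom of
choice. Without the infinitary conjunction law, it needs exactly a two-valued
full conditional probability on every power set. We show that this principle
is strictly weaker than the Boolean prime ideal theorem. We also show that it
is strictly stronger than the conjunction of three of its consequences: the
order-extension principle, the existence of a real-valued full conditional
probability on every power set, and the possibility of choosing an ultrafilter
on each member of any family of nonempty sets.
\end{abstract}

\section{Introduction}

Conditional logic can be studied without a language. We fix a set $W$ of
worlds and treat the conditional as an operator that takes two events
$H,E\subseteq W$ to the event $H\leadsto E$ that $E$ would hold if $H$ did.
Halpern \cite{Hal99} lists axioms C0$'$--C10$'$ for such operators, and shows
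that they match the usual conditions on selection functions. An attraction of
his theorem is that it applies to any $W$. Its proof needs no maximal
consistent sets, and indeed no form of the axiom of choice (AC).

The theorem says what the operators satisfying the axioms look like. It does
not say that there are any. Taken together, the axioms describe Stalnaker's
conditional \cite{Sta68}, which picks a single closest world in each nonempty
event. It is no surprise that having such an operator on every $W$ is
equivalent to AC. But this depends on C0$'$, the law that $\leadsto$
distributes over arbitrary intersections of consequents, which plays the role
of the limit assumption that Lewis \cite{Lew73} rejects. Halpern shows that
C0$'$ does not follow from the other axioms, which include its finite version
C10$'$. His counterexample \cite[Example 3.5]{Hal99} uses a nonprincipal
ultrafilter, obtained from Zorn's Lemma, together with the well-ordering of
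the positive integers. This suggests the question that I consider here.
\emph{How much choice does it take for every set of worlds to carry an
operator satisfying C1$'$--C10$'$?}

At a given world, such an operator picks an ultrafilter for each nonempty
event, in a way that is preserved by conditioning. I call the assertion that
this can be done on every set \emph{coherent selection} (CS). Equivalently,
every power set carries a full conditional probability that takes only the
values 0 and 1. Full conditional probabilities have long been known to exist
given AC \cite{Kra68,Dub75}. They can be obtained from the finite case by
compactness (see, for example, \cite{Pru21}), and the same argument derives CS
from the Boolean prime ideal theorem (BPI).

One might expect CS to be equivalent to BPI. Its analogue for arbitrary
Boolean algebras clearly is. Moreover, the statement that every proper filter
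extends to an ultrafilter loses none of its strength when restricted to power
sets. Nevertheless, I show that, if ZF is consistent, then neither of the
implications
\[
\mathrm{BPI}\ \Rightarrow\ \mathrm{CS}\ \Rightarrow\
\mathrm{US}\wedge\mathrm{CP}\wedge\mathrm{OE}
\]
can be reversed in ZF. Here US (\emph{ultrafilter selection}) is CS without
the requirement about conditioning, CP says that every power set carries a
real-valued full conditional probability, and OE says that every partial order
extends to a linear order. This settles the question for every set of
Halpern's axioms that includes C1$'$ and C10$'$. Satisfiability on all sets is
either provable in ZF or equivalent to one of US, CS, and AC. These four
possibilities are distinct, and none of them is BPI.

The closest earlier result that I know of is due to Felgner and Truss
\cite{FT99}, who use a permutation model to show that OE does not imply BPI.
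The first separation here replaces OE by a stronger principle, and the second
shows that it is strictly stronger. Both are obtained in models of ZF, without
atoms. In a related vein, Pruss \cite{Pru14} shows that regular comparisons of
probability already yield enough choice for the Banach--Tarski paradox.

The models combine familiar ingredients. Vector spaces with no nonzero linear
functionals go back to L\"auchli \cite{Lau62}, and homogeneous structures are
used to separate ordering principles by Mathias \cite{Mat74} and in
\cite{FT99}. I take the set of generic reals of Cohen's basic model and give
it a generic vector space structure. This destroys BPI. The main observation
is that, modulo sets of lower dimension, the new events are described by
Boolean algebras that already belong to Cohen's model. There BPI holds, by a
theorem of J.~D.~Halpern and L\'evy \cite{HL71}. We can therefore make our
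selections in the smaller model and assemble them in the larger one.

Section~\ref{operators} reviews the axioms and reduces the question to one
about selecting ultrafilters. Section~\ref{models} constructs the two models.
Section~\ref{conclusion} mentions some questions that remain.

\section{Conditional Operators}\label{operators}

All the arguments in this section are carried out in ZF.

\subsection{The Axioms: A Review}

An \emph{operator on $W$} is a function
${\leadsto}:2^W\times2^W\to2^W$. I write $\neg E$ for $W-E$, and keep the
names that the axioms have in \cite{Hal99}.
\begin{itemize}
\item[C0$'$.] $\bigcap_{j\in J}(H\leadsto E_j)=H\leadsto\bigcap_{j\in J}E_j$,
for every index set $J$
\item[C1$'$.] $(H\leadsto H)=W$
\item[C2$'$.] $(H\leadsto H')\cap(H'\leadsto H)\cap(H\leadsto E)\subseteq
(H'\leadsto E)$
\item[C3$'$.] $H\cap(H\leadsto E)=H\cap E$
\item[C4$'$.] $(H\leadsto E)\cup(H\leadsto\neg E)=W$
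\item[C5$'$.] $(H_1\leadsto E)\cap(H_2\leadsto E)\subseteq
(H_1\cup H_2)\leadsto E$
\item[C6$'$.] $(H\leadsto E_1)\cap(H\leadsto E_2)\subseteq
(H\cap E_1)\leadsto E_2$
\item[C7$'$.] $\neg(H\leadsto\neg E_1)\cap(H\leadsto E_2)\subseteq
(H\cap E_1)\leadsto E_2$
\item[C8$'$.] $(H\leadsto\emptyset)=\emptyset$ if $H\ne\emptyset$
\item[C9$'$.] $H\leadsto(E_1\cup E_2)\subseteq
\bigcup_{H_1\cup H_2=H}((H_1\leadsto E_1)\cap(H_2\leadsto E_2))$
\item[C10$'$.] $(H\leadsto E_1)\cap(H\leadsto E_2)=H\leadsto(E_1\cap E_2)$
\end{itemize}
I always assume reflexivity (C1$'$) and the finite conjunction law (C10$'$).
If $\C$ is a set of the remaining axioms, let $\Ex(\C)$ be the statement that
every set carries an operator satisfying C1$'$, C10$'$, and the axioms in
$\C$.

\subsection{Selectors}

It is useful to make the next definitions for an arbitrary Boolean algebra
$B$. I use set notation for its operations, with $\sd$ for symmetric
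difference.

A \emph{selector} on $B$ assigns to each nonzero $H\in B$ an ultrafilter $U_H$
of $B$ that contains $H$. The ultrafilter may be principal. The selector is
\emph{coherent} if
\begin{equation}\label{coh}
U_{H'}=U_H\quad\mbox{whenever $H'\subseteq H$ and $H'\in U_H$.}
\end{equation}
A \emph{full conditional probability} on $B$ assigns to each nonzero $H$ a
finitely additive probability $\Pr(\cdot\mid H)$ on $B$, so that
$\Pr(H\mid H)=1$ and
\begin{equation}\label{chain}
\Pr(E\mid H)=\Pr(E\mid H')\Pr(H'\mid H)\quad
\mbox{whenever $E\subseteq H'\subseteq H$ and $H'\ne\emptyset$.}
\end{equation}
If we identify ultrafilters with two-valued probabilities, then (\ref{chain})
becomes (\ref{coh}). Thus the coherent selectors are just the two-valued full
conditional probabilities. Finally, a \emph{linear extension} of $B$ is a
linear order on $B$ that extends $\subseteq$.

The principles that concern us are the following.
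\begin{itemize}
\item[BPI.] Every nontrivial Boolean algebra has an ultrafilter.
\item[CS.] For every $W$, there is a coherent selector on $2^W$.
\item[US.] For every $W$, there is a selector on $2^W$.
\item[CP.] For every $W$, there is a full conditional probability on $2^W$.
\item[OE.] Every partial order extends to a linear order.
\end{itemize}
Recall that BPI is equivalent to the compactness theorem for propositional
logic \cite[Chapter 2]{Jec73}. Note also that OE holds if every power set has
a linear extension, since $w\mapsto\{v:v\le w\}$ embeds a partial order in its
power set.

\begin{proposition}\label{basic}
\mbox{}
\begin{itemize}
\item[(a)] If BPI holds, then for every family $(B_i)_{i\in I}$ of Boolean
algebras there is a family $(U^i)_{i\in I}$ of coherent selectors on them.
\item[(b)] From a coherent selector on $B$ we can define a linear extension of
$B$.
\end{itemize}
Hence BPI implies CS, and CS implies US, CP, and OE.
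\end{proposition}

\begin{proof}
For (a), take a propositional variable for each assertion ``$E\in U^i_H$''.
The requirement that each $U^i$ be a coherent selector is expressed by a set
of propositional formulas. Finitely many of these involve only finite
subalgebras of finitely many $B_i$. A finite algebra has a coherent selector:
order its atoms, and let $U_H$ be generated by the first atom below $H$. Now
apply compactness.

For (b), put $E<E'$ if $E\ne E'$ and $E'\in U_{E\sd E'}$. For distinct
$E,E'$, exactly one of $E<E'$ and $E'<E$ holds, and it is the former if
$E\subseteq E'$. For transitivity, suppose that $E_1<E_2<E_3$. Let
$H=(E_1\sd E_2)\cup(E_2\sd E_3)$, so that $E_i\sd E_j\subseteq H$ for all
$i,j$. If $E_i\notin U_H$ and $E_j\in U_H$, then $U_{E_i\sd E_j}=U_H$ by
(\ref{coh}), so $E_i<E_j$. It follows that the characteristic function of
$U_H$ is nondecreasing along $E_1,E_2,E_3$. It is not constant there, since
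$H\in U_H$. Thus $E_1\notin U_H$ and $E_3\in U_H$, and so $E_1<E_3$.
\end{proof}

\subsection{The Classification}

\begin{theorem}\label{classify}
Let $\C$ be a subset of $\{$C0$'$, C2$'$, \ldots, C9$'\}$. If $\C$ omits C4$'$
or C8$'$, then $\Ex(\C)$ is provable in ZF. If $\C$ contains both, then in ZF
$\Ex(\C)$ is equivalent to
\begin{itemize}
\item[(a)] AC, if $\C$ contains C0$'$;
\item[(b)] CS, if $\C$ omits C0$'$ but contains at least one of C2$'$, C5$'$,
C6$'$, C7$'$;
\item[(c)] US, otherwise.
\end{itemize}
In particular, CS holds iff every set carries an operator satisfying
C1$'$--C10$'$.
\end{theorem}

\begin{proof}
The material conditional $\neg H\cup E$ satisfies every axiom except possibly
C8$'$. Next, put $w\in H\leadsto E$ if either $w\in H\cap E$, or $w\notin H$
and $H\subseteq E$. This operator satisfies every axiom except possibly
C4$'$, as we see by considering whether $w$ belongs to the antecedents. (For
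C9$'$, if $w\notin H$, take $H_i=H\cap E_i$. If $w\in H$, take one of
$H_1,H_2$ to be $H$ and the other to be empty.) This proves the first claim.

Now suppose that $\leadsto$ satisfies C1$'$, C4$'$, C8$'$, and C10$'$ on a
nonempty set $W$. Fix $w\in W$ and, for $H\ne\emptyset$, let
$U_H=\{E:w\in H\leadsto E\}$. By C1$'$ and C10$'$ this is a filter containing
$H$. It is proper by C8$'$ and an ultrafilter by C4$'$. So $U$ is a selector.

Each of C2$'$, C5$'$, C6$'$, and C7$'$ makes $U$ coherent. To see this, let
$H'\subseteq H$ and $H'\in U_H$. It suffices to show that one of the
ultrafilters $U_H,U_{H'}$ includes the other. C2$'$ gives
$U_H\subseteq U_{H'}$ directly, as do C6$'$ and C7$'$ with $E_1=H'$. For
C5$'$, let $E\in U_{H'}$ and $E'=E\cup(H-H')$. Then $w$ is in both
$H'\leadsto E'$ and $(H-H')\leadsto E'$, so $E'\in U_H$. Since
$E'\cap H'\subseteq E$, we get $E\in U_H$.

If C0$'$ holds, then $\bigcap U_H\in U_H$. Thus $\bigcap U_H$ is a singleton
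contained in $H$, and we have a choice function on the nonempty subsets of
$W$. This proves that $\Ex(\C)$ implies the stated principle in each case.

Conversely, let $U$ be a selector on $2^W$. For $H\ne\emptyset$, let $U^w_H$
be the principal ultrafilter at $w$ if $w\in H$, and $U_H$ otherwise. Define
\[
H\leadsto E=\{w:E\in U^w_H\}\ \mbox{ for $H\neq\emptyset$},\qquad
\emptyset\leadsto E=W.
\]
Then C1$'$, C3$'$, C4$'$, C8$'$, and C10$'$ clearly hold. So does C9$'$: if
$w\in H\leadsto(E_1\cup E_2)$, then $w\in H\leadsto E_i$ for some $i$, and we
take $H_i=H$ and the other set to be empty. This proves (c).

If $U$ is coherent, then so is each $U^w$, and I claim that C2$'$, C5$'$,
C6$'$, and C7$'$ hold too. Instances with an empty antecedent are immediate.
Otherwise, let $w$ belong to the left-hand side. In C2$'$, the event
$H\cap H'$ belongs to both $U^w_H$ and $U^w_{H'}$, so both equal
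$U^w_{H\cap H'}$. In C5$'$, some $H_i$ belongs to $U^w_{H_1\cup H_2}$, which
therefore equals $U^w_{H_i}$. In C6$'$ and C7$'$, we have $E_1\in U^w_H$, so
$U^w_{H\cap E_1}=U^w_H$. This proves (b). For (a), well-order $W$ and let
$U_H$ be principal at the least element of $H$. Then $U$ is coherent and every
$U^w_H$ is principal, so C0$'$ holds as well.
\end{proof}

\section{Separating the Principles}\label{models}

The two models come from a single construction, applied to two different
structures. Sections~\ref{construction}--\ref{assembling} treat both at once.

\subsection{The Construction}\label{construction}

Vector spaces are over the two-element field $\F$ unless I say otherwise. A
\emph{functional} is a linear map to $\F$, and $T^*$ is the space of
functionals on $T$. A \emph{marking} of $T$ is a function
$\gamma:T\times T\to\F$, subject to a condition that depends on the model
being built.
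\begin{itemize}
\item[] \textbf{Case 1.} $\gamma$ is identically zero.
\item[] \textbf{Case 2.} Each $\gamma(c,\cdot)$ is a functional,
$\gamma(0,\cdot)=0$, and $\gamma(c,c)=1$ for $c\ne0$.
\end{itemize}
In Case 1 a marked space is just a vector space. In Case 2 it comes with a
choice, for each nonzero vector, of a functional that does not vanish there.
No linearity is required in the first argument.

In both cases markings can be amalgamated: if $T=T_1+T_2$ is finite, then
markings of $T_1$ and $T_2$ that agree on $T_1\cap T_2$ have a common
extension to $T$. In Case 2, we treat each $c\in T$ separately. If $c$ is in
both subspaces, its two functionals agree on $T_1\cap T_2$, and so have a
common extension. If it is in just one, we extend its functional arbitrarily.
If it is in neither, we take any functional with value 1 at $c$.

As usual in relative consistency proofs, let $M$ be a countable transitive
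model of ZFC${}+V=L$. In $M$, Fra\"{\i}ss\'e's theorem
\cite[Section 7.1]{Hod93} gives a countably infinite marked space
$(X,+,\gamma)$, with automorphism group $\Gamma$, that has the first two of
the following properties.
\begin{itemize}
\item[X1.] If $S$ is a finite subspace of $X$, then every finite marked space
extending $S$ embeds in $X$ by a map that fixes $S$ pointwise.
\item[X2.] Every isomorphism between finite marked subspaces of $X$ extends to
a member of $\Gamma$.
\item[X3.] If $T,T_1,T_2$ are finite subspaces of $X$ with
$T\subseteq T_1\cap T_2$, then $\pi T_1\cap T_2=T$ for some $\pi\in\Gamma$
that fixes $T$ pointwise.
\end{itemize}
For X3, amalgamate $T_2$ with a copy of $T_1$ that meets it exactly in $T$,
embed the result over $T_2$ by X1, and apply X2.

I assume familiarity with symmetric extensions \cite[Chapter 5]{Jec73}. Let
$P$ be the set of finite partial functions from $X\times\omega$ to $\{0,1\}$,
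and let $G$ be $P$-generic over $M$. For $x\in X$, let $a_x\in2^\omega$ be the
Cohen real added at $x$, with canonical name $\dot a_x$. I use the same
notation for tuples $x\in X^n$. The reals $a_x$ are distinct. Let
$A=\{a_x:x\in X\}$, and transfer $+$ and $\gamma$ to $A$ along the bijection
$x\mapsto a_x$. (Thus $+$ is not pointwise addition of sequences.)

Permutations of $X$ act on conditions and names. A finite subspace of $X$
\emph{supports} a name if every member of $\Gamma$ that fixes the subspace
pointwise also fixes the name. Let $N$ consist of the interpretations of the
names that hereditarily have supports. Then $N$ is a transitive model of ZF
that contains $(A,+,\gamma)$. Let $N_0$ be defined in the same way, using
finite subsets of $X$ and \emph{all} the permutations of $X$ in $M$. This is
Cohen's basic model. Clearly $M\subseteq N_0\subseteq N$ and $A\in N_0$. I use
the following result as a black box.

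\begin{theorem}[\cite{HL71}; see also {\cite[Chapter 7]{Jec73}} and
\cite{Rep15}]\label{HL}
BPI holds in $N_0$, and AC does not.
\end{theorem}

The set $A$ is linearly ordered lexicographically. A linear order on a set
induces linear orders on its finite sequences and on its finite subsets. I use
this without further comment to order finite objects built from $A$ and other
linearly ordered sets.

The next lemma records two standard facts. The second is a form of Blass's
principle of small violations of choice \cite{Bla79}. Write $p|T$ for the
restriction of $p\in P$ to $T\times\omega$.

\begin{lemma}\label{standard}
\mbox{}
\begin{itemize}
\item[(a)] If $T$ supports all the names in $\varphi$ and $p\Vdash\varphi$,
then $p|T\Vdash\varphi$.
\item[(b)] In $N$, every nonempty set is a surjective image of
$\alpha\times A^{<\omega}$ for some ordinal $\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
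For (a), suppose that some $p'\supseteq p|T$ forces $\neg\varphi$. Apply X3 to
subspaces $T_1,T_2\supseteq T$ that contain the vectors mentioned by $p$ and
$p'$, respectively. Then $\pi p$ forces $\varphi$ and is compatible with $p'$,
a contradiction.

For (b), let $\dot W$ be a hereditarily supported name for $W$. In $M$, list
the names in its domain as $\dot y_\xi$, $\xi<\alpha$, and choose a tuple
$x^\xi$ spanning a support of $\dot y_\xi$. Let
\[
F=\{((\xi,a_{\pi x^\xi}),(\pi\dot y_\xi)^G):\xi<\alpha,\ \pi\in\Gamma\}.
\]
The obvious name for $F$ is fixed by $\Gamma$ and hereditarily supported, so
$F\in N$. Since $\xi$ and $\pi x^\xi$ determine $\pi\dot y_\xi$, the relation
$F$ is a partial function, and its range includes $W$. Wherever $F$ is
undefined or has a value outside $W$, give it a fixed value in $W$.
\end{proof}

\subsection{Describing Events}\label{describing}

By Lemma~\ref{standard}(b), the events that we need to understand are the
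subsets of $A^n$ in $N$. From now on, $S$, $S'$, and $T$ denote finite
subspaces of $A$. In forcing arguments, I transfer such subspaces, and finite
objects built from them, back to $X$ without changing notation.

Let $A[n]=A\oplus\F^n$ and $S[n]=S\oplus\F^n$, and let $u_1,\ldots,u_n$ be the
standard basis of $\F^n$. A vector $(c,\lambda)\in A[n]$ is \emph{new} if
$\lambda\ne0$; the others are identified with the members of $A$. A tuple
$b\in A^n$ gives a linear map
\[
e_b:A[n]\to A,\qquad e_b(c,\lambda)=c+\lambda\cdot b,
\]
where $\lambda\cdot b=\sum_i\lambda_ib_i$. Say that $b$ is \emph{free over
$S$} if $e_b$ is injective on $S[n]$. A subset of $A^n$ is \emph{thin} if, for
some $S$, none of its members is free over $S$. Equivalently, it is covered by
finitely many \emph{hyperplanes} $\{b:\lambda\cdot b=c\}$, where
$\lambda\ne0$. The thin sets form an ideal. In $N$, let $\E_n$ be the quotient
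of the power set of $A^n$ by this ideal.

A free tuple carries two kinds of information: the marking of the space that
it generates over $S$, and the bits of the reals in that space. For the first,
let $\Tp_n(S)$ be the finite set of markings of $S[n]$ that extend the marking
of $S$. I call these \emph{types over $S$}. By amalgamation, a type over $S$
extends to a type over any $S'\supseteq S$. A tuple $b$ \emph{realizes}
$s\in\Tp_n(S)$ if it is free over $S$ and
$s(v,v')=\gamma(e_b(v),e_b(v'))$ for all $v,v'\in S[n]$. Let $[s]$ be the set
of tuples in $A^n$ that realize $s$.

For the second, let $Q_n$ be the set of finite partial functions that assign 0
or 1 to pairs $(v,k)$, where $v\in A[n]$ is new and $k\in\omega$. For
$q\in Q_n$, let
\[
[s,q]=\{b\in[s]:e_b(v)(k)=q(v,k)\mbox{ for all $(v,k)$ in the domain of
$q$}\}.
\]
Although the definition of $[s,q]$ uses the addition on $A$, the definition of
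$Q_n$ uses only the set $A$. Thus the sequence $(Q_n)_{n\in\omega}$ belongs to
$N_0$. Everything that follows depends on this.

\begin{lemma}\label{nonempty}
For all $s\in\Tp_n(S)$ and $q\in Q_n$, the set $[s,q]$ is nonempty, and indeed
not thin.
\end{lemma}

\begin{proof}
Given $p\in P$, choose $T\supseteq S$ so that $p$ mentions only vectors in $T$
and $q$ mentions only vectors in $T[n]$. Extend $s$ to a type over $T$. By X1,
this type is realized by some $x\in X^n$. Since $e_x$ is injective on $T[n]$,
the equation
\begin{equation}\label{transfer}
q^x(e_x(v),k)=q(v,k)
\end{equation}
defines a condition $q^x\in P$ that mentions no vector in $T$. So $p\cup q^x$
is a condition, and if it belongs to $G$, then $a_x\in[s,q]$. By genericity,
$[s,q]$ is nonempty. Applying this to extensions of $s$, we see that $[s,q]$
has members that are free over any given $S'$.
\end{proof}

Say that $S$ is a \emph{base} for $H\subseteq A^n$ if, for each
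$s\in\Tp_n(S)$, there are sets $D^+,D^-\subseteq Q_n$ \emph{belonging to
$N_0$} such that
\begin{equation}\label{base}
[s]\cap H=\bigcup_{d\in D^+}[s,d]\qquad\mbox{and}\qquad
[s]-H=\bigcup_{d\in D^-}[s,d].
\end{equation}
This notion is definable in $N$, using as a parameter the sequence of power
sets of the $Q_n$ as computed in $N_0$.

\begin{lemma}\label{continuity}
Every subset of $A^n$ in $N$ has a base.
\end{lemma}

\begin{proof}
Let $S$ support a name $\dot H$ for $H$. Fix $s\in\Tp_n(S)$, and let
$x\in X^n$ realize $s$. Consider pairs $(r,d)$, where $r\in P$ mentions only
vectors in $S$ and $d\in Q_n$ mentions only vectors in $S[n]$. With $d^x$ as
in (\ref{transfer}), let $K$ be the set of such pairs for which
\[
r\cup d^x\Vdash\dot a_x\in\dot H.
\]
If $y$ also realizes $s$, then by X2 some $\pi\in\Gamma$ fixes $S$ pointwise
and takes $x$ to $y$. It fixes $r$ and $\dot H$ and takes $d^x$ to $d^y$.
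Thus $K$ does not depend on $x$.

Let $D^+$ be the set of $d$ such that $(r,d)\in K$ for some $r\in G$. Viewed
on the side of $X$, the set $K$ is in $M$. The finite function that sends
$y\in S$ to $a_y$ is in $N_0$. It determines both which $r$ are in $G$ and the
transfer of $d$ from $X$ to $A$. Hence $D^+\in N_0$.

Now let $x$ be any tuple that realizes $s$. We have $a_x\in H$ iff some
$p\in G$ forces $\dot a_x\in\dot H$. By Lemma~\ref{standard}(a), we can take
$p$ to mention only vectors in $e_x(S[n])$, that is, to have the form
$r\cup d^x$. So $a_x\in H$ iff $d^x\in G$ for some $d\in D^+$, which says that
$a_x\in[s,d]$ for some $d\in D^+$. We obtain $D^-$ in the same way from the
formula $\dot a_x\notin\dot H$.
\end{proof}

For $D\subseteq Q_n$, let $D^\perp$ be the set of members of $Q_n$ that are
incompatible with every member of $D$. Let
\[
\B_n=\{D^\perp:D\subseteq Q_n,\ D\in N_0\}.
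\]
This is the regular open algebra of $Q_n$, as computed in $N_0$. Its meet is
intersection, its complement is $\perp$, and its zero is the empty set. By
Theorem~\ref{HL} and Proposition~\ref{basic}(a), there is in $N_0$ a sequence
of coherent selectors $V^n$ on the algebras $\B_n$. They are still coherent
selectors in $N$, since the definition quantifies only over members of $\B_n$.
Fix this sequence.

If $S$ is a base for $H$ and $s\in\Tp_n(S)$, define
\[
\val{H}_s=\{q\in Q_n:[s,q]\subseteq H\}.
\]

\begin{lemma}\label{values}
The following hold in $N$.
\begin{itemize}
\item[(a)] The subsets of $A^n$ with base $S$ form a Boolean algebra. For each
$s\in\Tp_n(S)$, the map $H\mapsto\val{H}_s$ is a homomorphism from this
algebra to $\B_n$.
\item[(b)] If $S$ is a base for $H$, then so is every $S'\supseteq S$, and
$\val{H}_{s'}=\val{H}_s$ whenever $s'\in\Tp_n(S')$ extends $s\in\Tp_n(S)$.
\item[(c)] A set $H$ with base $S$ is thin iff $\val{H}_s=\emptyset$ for all
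$s\in\Tp_n(S)$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $[s,q]\cap[s,d]$ is empty if $q$ and $d$ are incompatible. Otherwise
it is $[s,q\cup d]$, which is nonempty by Lemma~\ref{nonempty}. It follows
that the sets with base $S$ are closed under the Boolean operations. It also
follows that, with $D^\pm$ as in (\ref{base}),
\begin{equation}\label{perp}
\val{H}_s=(D^-)^\perp\qquad\mbox{and}\qquad\val{\neg H}_s=(D^+)^\perp.
\end{equation}
So these sets are in $\B_n$. The map in (a) preserves intersections by
definition. Since $D^+\subseteq\val{H}_s$, we have
$\val{H}_s^\perp\subseteq\val{\neg H}_s$. The opposite inclusion holds because
no $[s,q]$ is contained in both $H$ and $\neg H$. So the map preserves
complements, proving (a).

For (b), note that $[s']\subseteq[s]$ and $[s',d]=[s']\cap[s,d]$. Thus the
sets $D^\pm$ that work for $s$ also work for $s'$, and we can apply
(\ref{perp}).

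For (c), if some $\val{H}_s$ is nonempty, then $H$ is not thin, by
Lemma~\ref{nonempty}. If all of them are empty, then so are all the sets
$D^+$. Every tuple that is free over $S$ realizes some type, so $H$ contains
no such tuple.
\end{proof}

In particular, two sets have the same class in $\E_n$ iff they have the same
values $\val{\cdot}_s$ for all types $s$ over a common base. I use the same
letter for a set and its class when this causes no confusion.

\subsection{Assembling the Selections}\label{assembling}

I now show that it suffices to work with the algebras $\E_n$. The first step
is a lexicographic construction that can be carried out in ZF.

\begin{lemma}\label{glue}
Let $I$ be a linearly ordered set and let $h_i:B\to B_i$, $i\in I$, be Boolean
homomorphisms. Suppose that for each nonzero $H\in B$ there is a least index
$i=i(H)$ such that $h_i(H)\ne\emptyset$. Given a family of selectors (resp.,
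coherent selectors; full conditional probabilities; linear extensions) for the
algebras $B_i$, we can define one for $B$.
\end{lemma}

\begin{proof}
With $i=i(H)$, put
\[
U_H=h_i^{-1}(U^i_{h_i(H)})\qquad\mbox{or}\qquad
\Pr(E\mid H)={\Pr}^i(h_i(E)\mid h_i(H)).
\]
The first is clearly a selector. To check (\ref{chain}) for the second, let
$E\subseteq H'\subseteq H$. If $h_i(H')=\emptyset$, then both sides are 0.
Otherwise $i(H')=i$, and we use (\ref{chain}) for ${\Pr}^i$. The construction
preserves two-valuedness, so it covers coherent selectors too.

For linear extensions, note that if $E\ne E'$, then $i(E\sd E')$ is the first
index at which $h_i(E)$ and $h_i(E')$ differ. Compare $E$ and $E'$ as their
images compare there. This lexicographic order is linear and extends
$\subseteq$.
\end{proof}

\begin{proposition}\label{reduce}
Suppose that $N$ contains a sequence of selectors (resp., coherent selectors;
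full conditional probabilities; linear extensions) for the algebras $\E_n$,
$n\in\omega$. Then, in $N$, every power set has one.
\end{proposition}

\begin{proof}
Work in $N$. A \emph{flat} in $A^n$ is a nonempty set defined by finitely many
equations $\lambda\cdot b=c$. Only finitely many such equations hold
throughout a flat $Z$, since there is at most one for each $\lambda$. This
finite set determines $Z$, so the flats are linearly ordered. Applying
Gaussian elimination to it, in a fixed order, gives $m$ free coordinates and a
bijection $\iota_Z:A^m\to Z$ that expresses the other coordinates in terms of
them. Call $m$ the \emph{dimension} of $Z$. Proper subflats have smaller
dimension.

The map $\iota_Z$ takes hyperplanes to proper subflats of $Z$, and the
preimage of a proper subflat is contained in a hyperplane. So, for
$H\subseteq A^n$, the set $\iota_Z^{-1}(H)$ is thin iff $H\cap Z$ is covered
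by finitely many proper subflats of $Z$. If it is not thin, say that $Z$ is
\emph{heavy} for $H$.

Order the flats in $A^n$ by decreasing dimension, breaking ties by the order
above. I claim that each nonempty $H$ has a first heavy flat. By induction on
dimension, for every flat $Z$ the set $H\cap Z$ is covered by finitely many
heavy flats: either $Z$ is itself heavy, or we pass to finitely many proper
subflats. Thus $H\subseteq Z_1\cup\cdots\cup Z_k$, where $k\ge1$ and each
$Z_j$ is heavy. Any heavy flat $Z$ is contained in some $Z_j$, for otherwise
the nonempty sets $Z\cap Z_j$ would be proper subflats covering $H\cap Z$.
Hence $Z$ equals that $Z_j$ or comes after it. So the first of
$Z_1,\ldots,Z_k$ is the first heavy flat, as claimed.

The empty set of worlds is trivial, so let $F$ map $\alpha\times A^{<\omega}$
onto $W$, as in Lemma~\ref{standard}(b). Let $I$ consist of the triples
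$(\xi,n,Z)$, where $\xi<\alpha$ and $Z$ is a flat in $A^n$, ordered
lexicographically. If $Z$ has dimension $m$ and $H\subseteq W$, let
$h_{\xi,n,Z}(H)$ be the class in $\E_m$ of
\[
\{b\in A^m:F(\xi,\iota_Z(b))\in H\}.
\]
These maps are homomorphisms. If $H\ne\emptyset$, there is a least pair
$(\xi,n)$ such that $\{b\in A^n:F(\xi,b)\in H\}$ is nonempty, and this set has
a first heavy flat. Thus Lemma~\ref{glue} applies.
\end{proof}

\subsection{Coherent Selection without the Prime Ideal Theorem}

\begin{theorem}\label{first}
In Case 1, the model $N$ satisfies CS, and BPI fails in it. Thus, if ZF is
consistent, the statement that every set carries an operator satisfying
C1$'$--C10$'$ does not imply BPI in ZF.
\end{theorem}

\begin{proof}
Work in $N$. In Case 1, each set $\Tp_n(S)$ has exactly one member $s$. By
Lemma~\ref{values}, the value $h(H)=\val{H}_s$ does not depend on the base
used, and $h$ is an embedding of $\E_n$ in $\B_n$. Hence
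$U_H=h^{-1}(V^n_{h(H)})$ is a coherent selector on $\E_n$. The definition is
uniform in $n$, so CS follows from Proposition~\ref{reduce}.

Suppose that BPI held. Fix a nonzero $c\in A$. Every finite subspace
containing $c$ has a functional with value 1 at $c$, so by compactness there
is such a functional $\phi$ on $A$. The set $H=\phi^{-1}(1)$ is infinite,
whereas thin subsets of $A$ are finite. By Lemma~\ref{values}(c), we have
$[s,q]\subseteq H$ for some $S$, some $s\in\Tp_1(S)$, and some $q\in Q_1$.
Define $q'\in Q_2$ by
\[
q'((a,\lambda),k)=q((a,1),k)\quad\mbox{for each of the three nonzero
$\lambda\in\F^2$},
\]
whenever the right-hand side is defined. Let $s'$ be the member of
$\Tp_2(S)$. By Lemma~\ref{nonempty}, there is a pair $(b_1,b_2)\in[s',q']$.
Then $b_1$, $b_2$, and $b_1+b_2$ all belong to $[s,q]$. So $\phi$ has value 1
at all three, contradicting linearity.
\end{proof}

\subsection{Selection without Coherence}

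In Case 2 there are many types. The marking lets us choose among them, but, as
we shall see, not coherently.

\begin{theorem}\label{second}
In Case 2, the model $N$ satisfies US, CP, and OE, but has no coherent
selector on the power set of $A$. Thus, if ZF is consistent, the conjunction
of US, CP, and OE does not imply CS in ZF.
\end{theorem}

\begin{proof}
Work in $N$. For the positive claims, by Proposition~\ref{reduce} it suffices
to define a selector, a full conditional probability, and a linear extension
for $\E_n$, uniformly in $n$. I start by putting coordinates on the types.

\medskip\noindent\emph{Types as functionals.}
A type $s$ over $S$ consists of a functional $s(v,\cdot)$ on $S[n]$ for each
nonzero $v\in S[n]$, and these can be chosen independently. The only
constraint is that $s(v,\cdot)$ is prescribed on $S$ if $v\in S$, and on
$\{0,v\}$ if $v$ is new. For nonzero $v\in A[n]$, define a subspace $L_v$ of
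$A[n]$ as follows. If $v\in A$, let $L_v=0\oplus\F^n$. If $v=(c,\lambda)$ is
new and $i$ is least such that $\lambda_i=1$, let
$L_v=\{(c',\mu):\mu_i=0\}$. For $v\in S[n]$, the space $L_v\cap S[n]$ is a
complement in $S[n]$ of the subspace on which $s(v,\cdot)$ is prescribed. Form
the external direct sums
\[
\Lambda=\bigoplus_{0\ne v\in A[n]}L_v,\qquad
\Lambda(S)=\bigoplus_{0\ne v\in S[n]}(L_v\cap S[n]).
\]
Then $\Lambda$ is the directed union of its finite subspaces $\Lambda(S)$. Its
members are finite objects built from $A$, so it is linearly ordered. Sending
$s$ to the functional $(z_v)_v\mapsto\sum_v s(v,z_v)$ is a bijection from
$\Tp_n(S)$ to $\Lambda(S)^*$, under which restriction of types becomes
restriction of functionals. I identify the two sets.

It follows that, if $S\subseteq S'$, all the types over $S$ have the same
number of extensions to $S'$. By Lemma~\ref{values}(b), the average over
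$s\in\Tp_n(S)$ of any function of $\val{H}_s$ is therefore independent of the
base $S$.

Say that a finite subspace $\Delta$ of $\Lambda$ \emph{suffices} for $H$ if,
for some base $S$ with $\Delta\subseteq\Lambda(S)$, the value $\val{H}_s$
depends only on $s|\Delta$. By Lemma~\ref{values}(b) and the fact that types
extend, this is then true for every such base. If $\Delta$ and $\Delta'$
suffice, then so does $\Delta\cap\Delta'$. Indeed, if two types $s,s'$ over a
large enough base agree on $\Delta\cap\Delta'$, then there is a third that
agrees with $s$ on $\Delta$ and with $s'$ on $\Delta'$. So there is a least
subspace $\Delta_H$ that suffices for $H$, and a function
$g_H:\Delta_H^*\to\B_n$ such that
\[
\val{H}_s=g_H(s|\Delta_H)
\]
for all types $s$ over a base for $H$. By Lemma~\ref{values}, we have
$g_H=g_{H'}$ iff $H$ and $H'$ have the same class in $\E_n$.

\medskip\noindent\emph{A selector.}
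Each functional $t$ on $\Lambda$ gives a map $h_t:\E_n\to\B_n$, namely
$h_t(H)=g_H(t|\Delta_H)$. It is a homomorphism by Lemma~\ref{values}(a), since
$h_t(H)=\val{H}_{t|\Lambda(S)}$ for every base $S$. We need to define, from a
nonzero $H$, a functional $t$ with $h_t(H)\ne\emptyset$.

For each nonzero $z\in\Lambda$, we can define a functional $\psi_z$ on
$\Lambda$ with $\psi_z(z)=1$. Let $v$ be the first of the finitely many
indices with $z_v\ne0$, and write $z_v=(c,\mu)$. Given $z'\in\Lambda$ with
$z'_v=(c',\mu')$, let $\psi_z(z')=\gamma(c,c')$ if $c\ne0$. If $c=0$, let
$\psi_z(z')=\mu'_j$, where $j$ is least such that $\mu_j=1$.

The functionals $\psi_z$, for $z\in\Delta_H-\{0\}$, have no common zero in
$\Delta_H$ other than 0, so their restrictions span $\Delta_H^*$. If $H$ is
nonzero in $\E_n$, then $g_H$ takes a nonzero value. Hence there is a set
$J\subseteq\Delta_H-\{0\}$ such that $h_t(H)\ne\emptyset$ for
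$t=\sum_{z\in J}\psi_z$. Take the first of the finitely many such $J$, and put
$U_H=h_t^{-1}(V^n_{h_t(H)})$. This is a selector on $\E_n$.

\medskip\noindent\emph{A full conditional probability.}
For nonzero $H\in\E_n$, let $\widehat H$ be the join in $\B_n$ of the finitely
many values of $g_H$. Let $\nu_H(E)$ be the fraction of the types $s$ over a
base for $E$ such that $\val{E}_s\in V^n_{\widehat H}$. This does not depend
on the base. By Lemma~\ref{values}, $\nu_H$ is a finitely additive probability
on $\E_n$. An ultrafilter that contains a finite join contains one of its
terms, so $\nu_H(H)>0$. Put
\[
\Pr(E\mid H)=\nu_H(E\cap H)/\nu_H(H).
\]
Suppose that $E\subseteq H'\subseteq H$ and $H'$ is nonzero. If
$\nu_H(H')=0$, then both sides of (\ref{chain}) are 0. Otherwise
$\widehat{H'}\in V^n_{\widehat H}$. Since
$\widehat{H'}\subseteq\widehat H$ and $V^n$ is coherent, we get
$\nu_{H'}=\nu_H$, and (\ref{chain}) follows.

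\medskip\noindent\emph{A linear extension.}
By Proposition~\ref{basic}(b), $V^n$ defines a linear extension of $\B_n$.
Consider the rational vector space with a basis vector $\langle D\rangle$ for
each $D\in\B_n$. Order it linearly by calling a nonzero vector positive if the
largest $D$ occurring in it has a positive coefficient. Let $\sigma(H)$ be the
average of $\langle\val{H}_s\rangle$ over the types $s$ over a base for $H$.
If $H$ is strictly below $H'$ in $\E_n$, then over a common base we have
$\val{H}_s\subseteq\val{H'}_s$ for all $s$, with strict inclusion for some
$s$. Thus $\sigma(H)<\sigma(H')$. The functions $g_H$ are finite objects built
from $\Lambda$ and $\B_n$, so they too are linearly ordered. Ordering $\E_n$
by $\sigma(H)$, and breaking ties by $g_H$, gives a linear extension.

\medskip\noindent\emph{No coherent selector.}
Suppose that $U$ is a coherent selector on the power set of $A$. For nonzero
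$c\in A$, let
\[
H_c=\{b\in A:\gamma(b,c)=1\}.
\]
This set is nonempty, since it contains $c$. Define an equivalence relation on
$A-\{0\}$ by putting $c\sim d$ if $U_{H_c}=U_{H_d}$. I claim that, for
distinct nonzero $c$ and $d$,
\begin{equation}\label{two}
\mbox{two of $c$, $d$, $c+d$ are equivalent, but not all three.}
\end{equation}
Indeed, $H_{c+d}=H_c\sd H_d$, so each point of $H=H_c\cup H_d$ lies in exactly
two of $H_c,H_d,H_{c+d}$. Thus $U_H$ contains two of these sets, and by
coherence it is the ultrafilter selected for both. No ultrafilter contains all
three. This proves (\ref{two}).

Let $S$ be a base for $\sim$, viewed as a subset of $A^2$. Let $\rho$ be the
linear map of $\F^2$ that takes $u_1$ to $u_2$ and $u_2$ to $u_1+u_2$. It
permutes the three nonzero vectors cyclically. Define $s\in\Tp_2(S)$ by
\[
s((c,\lambda),(c',\mu))=
\begin{cases}
\gamma(c,c')&\mbox{if $\lambda=0$,}\\
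0&\mbox{if $\lambda\ne0$ and $\mu\in\{0,\rho\lambda\}$,}\\
1&\mbox{otherwise.}
\end{cases}
\]
This is a marking, since $\{0,\rho\lambda\}$ is a subspace of index 2 that
omits $\lambda$ when $\lambda\neq0$. It has two properties that we need. It is
invariant under $(c,\lambda)\mapsto(c,\rho\lambda)$, and
\begin{equation}\label{vanish}
s(v,u_2)=0\quad\mbox{for all $v\in S[1]$},
\end{equation}
where $S[1]$ is the span of $S$ and $u_1$.

Choose $(c,d)\in[s]$. By invariance, $(d,c+d)$ and $(c+d,c)$ are also in
$[s]$. By (\ref{two}), one of these three pairs belongs to $\sim$. Since $S$
is a base, there is some $q\in Q_2$ such that every pair in $[s,q]$ belongs to
$\sim$.

Let $j_1,j_2,j_3:A[2]\to A[3]$ be the linear injections that fix $A[1]$
pointwise and send $u_2$ to $u_2$, $u_3$, and $u_2+u_3$, respectively. The
three images of $A[2]-A[1]$ partition $A[3]-A[1]$. So the equations
$q'(j_i(v),k)=q(v,k)$, for $(v,k)$ in the domain of $q$ and $i=1,2,3$, define
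a condition $q'\in Q_3$. There is also a type $s'\in\Tp_3(S)$ such that
\begin{equation}\label{pull}
s'(j_i(v),j_i(v'))=s(v,v')\quad\mbox{for all $v,v'\in S[2]$ and $i=1,2,3$.}
\end{equation}
For $v\in S[1]$, let $s'(v,\cdot)$ agree with $s(v,\cdot)$ on $S[1]$ and
vanish at $u_2$ and $u_3$; then (\ref{pull}) holds by (\ref{vanish}). Every
other vector of $S[3]$ is $j_i(v)$ for exactly one pair $(i,v)$. For such a
vector, (\ref{pull}) prescribes a functional on $j_i(S[2])$, and we take any
extension of it to $S[3]$.

By Lemma~\ref{nonempty}, there is a triple $(b_1,b_2,b_3)\in[s',q']$. By
construction, the pairs $(b_1,b_2)$, $(b_1,b_3)$, and $(b_1,b_2+b_3)$ all
belong to $[s,q]$. Hence $b_2$, $b_3$, and $b_2+b_3$ are all equivalent to
$b_1$. Since the triple is free, $b_2$ and $b_3$ are distinct and nonzero.
This contradicts (\ref{two}).
\end{proof}

We can now complete the classification.

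\begin{corollary}\label{four}
If ZF is consistent, then the statements $\Ex(\C)$ fall into exactly four
classes under provable equivalence in ZF. None of them is equivalent to BPI.
\end{corollary}

\begin{proof}
Theorem~\ref{classify} gives at most four classes. In the chain
$\mathrm{AC}\Rightarrow\mathrm{BPI}\Rightarrow\mathrm{CS}\Rightarrow
\mathrm{US}$, no implication reverses, by Theorems~\ref{HL}, \ref{first},
and~\ref{second}. Finally, US yields a choice function for every family of
pairs, since an ultrafilter that contains a pair is principal. So US is not
provable in ZF \cite[Chapter 5]{Jec73}.
\end{proof}

There is also a topological consequence. BPI is equivalent to the statement
that products of compact Hausdorff spaces are compact
\cite[Chapter 2]{Jec73}. Their being nonempty is a weaker matter.

\begin{corollary}
If ZF is consistent, then the statement that every product of nonempty compact
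Hausdorff spaces is nonempty does not imply CS in ZF, and hence does not imply
BPI, even in the presence of OE and CP.
\end{corollary}

\begin{proof}
By Theorem~\ref{second}, it suffices to derive the statement from US. A
selector on the power set of the disjoint union of the spaces gives an
ultrafilter on each of them. In ZF, an ultrafilter on a compact Hausdorff
space has a unique limit. These limits form a point of the product.
\end{proof}

\section{Conclusion}\label{conclusion}

Halpern's examples show that the difference between C0$'$ and C10$'$, which no
propositional formula can express, matters for completeness. The results here
show that it also matters for the existence of operators. In the presence of
the other axioms, removing C0$'$ takes us from the full axiom of choice to a
principle strictly below the prime ideal theorem. Removing C2$'$, C5$'$,
C6$'$, and C7$'$ as well takes us strictly lower again.

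Several questions are not settled by these arguments. The proofs rely on
finite supports, and they do not show that the separations persist under the
axiom of dependent choice. They do not determine whether CS implies the
Hahn--Banach theorem. Finally, since the set-theoretic approach is most at
home with one fixed set of worlds, it would be good to know the exact strength
of the existence of an operator satisfying C1$'$--C10$'$ on a particular set,
such as the set of infinite sequences of coin tosses.

\end{document}
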